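\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}[2]{\langle #1,#2\rangle}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\tz}{\tilde z}

\title{The Mini-Batch Speedup of Aggressive Dual Coordinate Ascent\\ for SVMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the aggressive step-size rule of \citet{takac} improves
on their guarantee for mini-batched stochastic dual coordinate ascent
(SDCA), which is limited by the spectral norm $\sigma_1^2$ of the data.
On a family of SVM problems with spectrum
$\sigma_1^2>\sigma_2^2\ge\cdots$, we compute the large-batch limit of the
improvement exactly. The spectral norm is replaced, up to constants, by
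$\min\{\sigma_1^2,\ \sigma_1\sigma_2+(\sum_{j\ge2}\sigma_j^4)^{1/2}\}$.
The improvement can thus be arbitrarily large, but in the worst case it
is only a factor of two.
\end{abstract}

\section{Introduction}

Mini-batching parallelizes the training of a Support Vector Machine
(SVM) by updating $b$ dual variables at once. The updates interact, and
so they have to be shortened. \citet{takac} showed that it is safe to
shorten them by a factor $\beta_b\approx1+b\sigma^2$, where $\sigma^2$ is
the spectral norm of the second-moment matrix of the data. With $n$
examples and regularization $\lambda$, their safe SDCA reaches primal
accuracy $\epsilon$ in
$\tilde O(\frac nb+\frac{\beta_b}{b}\frac1{\lambda\epsilon})$ iterations.
Since $\beta_b/b\to\sigma^2$, the second term stops improving near
$b=1/\sigma^2$.

They also proposed an \emph{aggressive} variant, which measures the
interaction within each mini-batch and sets the step accordingly. In
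their experiments it keeps improving past $b=1/\sigma^2$. It was offered
as a heuristic, which leaves open whether it escapes the spectral norm
and, if so, what controls it instead.

In this paper we answer both questions on a family of problems with one
weak informative feature and $d$ uninformative ones, of variances
$\sigma_1^2>\sigma_2^2\ge\dots\ge\sigma_d^2$. We analyze the actual
algorithm, with the hinge loss, the box constraints and the start at
zero. We let $\lambda\to0$, which isolates the second term above, and
then $b\to\infty$.

In Section~\ref{sec:agg} we prove a lower bound: on every problem in the
family, the speedup of the aggressive variant saturates
(Theorem~\ref{thm:sat}). In Section~\ref{sec:exact} we find the exact
level when the features are independent (Theorem~\ref{thm:exact}). The
quantity that takes the place of $\sigma^2=\sigma_1^2$ is
\begin{equation}\label{eq:eff}
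\sigma^2_{\rm eff}\asymp\min\Big\{\sigma_1^2,\ \ \sigma_1\sigma_2+
\Big(\sum_{j\ge2}\sigma_j^4\Big)^{1/2}\Big\}.
\end{equation}
So the aggressive rule cannot improve the worst-case dependence on the
spectral norm, but it does exploit a \emph{single} dominant direction.

The reason is as follows. Away from the box constraints, the aggressive
rule is an exact line search. Without sampling noise it settles into one
of a continuum of two-step zigzags, some much faster than others. The
noise of the mini-batches, however small, makes it diffuse along this
continuum. We compute the stationary law of the diffusion.

\paragraph{Related Work.}
\citet{takac15} extend the safe analysis to other losses and sampling
schemes. \citet{necoara} studies the analogue of the aggressive step for
linear systems, and proves for it the same guarantee as for a constant
step. \citet{highline} analyze an idealized line search for SGD when the
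dimension grows, a regime different from ours. Momentum gives better
mini-batch speedups \citep{asdca,garg}, and for full gradients there are
nearly sharp limits on predetermined step-size schedules \citep{yeliu}.
These results do not determine the speed of the aggressive rule, and we
know of no earlier formula for it.

Closest to our work is the theory of noiseless steepest descent.
\citet{akaike} proved convergence to a zigzag by showing that a certain
variance increases; Lemma~\ref{lem:var} is a perturbed form of his
inequality. The range of stable zigzags is also known \citep{pwz}. In
that theory the limiting zigzag, and hence the rate, depends on the
starting point. What we add is the law that sampling noise selects.
Noise-induced drift along a manifold of equilibria was studied by
\citet{katzenberger}, and for SGD by \citet{lwa}. Our manifold has
unstable parts and singular points, and we argue directly, borrowing the
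ideas of escape from unstable points \citep{pemantle} and of perturbed
test functions \citep{kushner}.

\section{Support Vector Machines}

Given examples $(x_i,y_i)$ with $\|x_i\|\le1$ and $y_i=\pm1$, the primal
and dual objectives are
\[
\bP(w)=\frac1n\sum_i[1-y_i\ve w{x_i}]_++\frac\lambda2\|w\|^2,\qquad
\bD(\alpha)=\bar\alpha-\frac\lambda2\|w(\alpha)\|^2 .
\]
Here $\alpha\in[0,1]^n$, $\bar\alpha=\frac1n\sum_i\alpha_i$ and
$w(\alpha)=\frac1{\lambda n}\sum_i\alpha_iy_ix_i$. Mini-batched SDCA
starts at $\alpha=0$. At each iteration it draws a uniformly random set
$A$ of $b$ examples and adds to each $\alpha_i$, $i\in A$, the amount
\begin{equation}\label{eq:sdca}
\delta_i(\beta)=\mathrm{clip}_{[-\alpha_i,1-\alpha_i]}
\frac{\lambda n(1-y_i\ve{w(\alpha)}{x_i})}{\beta}.
\end{equation}
We write $T_\epsilon$ for the first iteration with
$\bP(w(\alpha))-\min\bP\le\epsilon$.

Our problems are built from a finite list of points in $\R^d$, $d\ge2$,
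with repetitions allowed. Let $z$ be a uniformly random entry. We assume
that $z$ and $-z$ have the same law, that $\E zz^\top=I$, and that no two
affine hyperplanes cover the list. An example is the \emph{ternary} list,
whose coordinates are independent and equal $\sqrt5,0,-\sqrt5$ with
probabilities $\frac1{10},\frac8{10},\frac1{10}$. (A nonzero quadratic
cannot vanish on a $3\times\dots\times3$ grid.)

Fix $\sigma_1>\sigma_2\ge\dots\ge\sigma_d>0$ with
$\sum_j\sigma_j^2z_j^2<1$ on the list. Each entry gives an example with
\begin{equation}\label{eq:data}
yx=(\sqrt{2\lambda},\ \sigma_1z_1,\dots,\sigma_dz_d).
\end{equation}
All entries are copied the same number of times, at least $b$. For small
$\lambda$ the spectral norm is $\sigma^2=\sigma_1^2$. We number the
coordinates $0,\dots,d$, with basis vectors $e_j$, and put
\[
\mu_0=\frac{2\lambda}{\sigma_1^2},\qquad
\mu_j=\frac{\sigma_j^2}{\sigma_1^2}\ \ (j\ge1),\qquad
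M=\mathrm{diag}(\mu_0,\dots,\mu_d),
\]
\[
\kappa_j=\mu_j(1-\mu_j),\qquad
V_*=\tfrac12\max_{j\ge2}\kappa_j\in(0,\tfrac18].
\]

Let $\tz=(1,z)$, and let $\tz_i$ be this vector for example $i$. Then
$1-y_i\ve w{x_i}=\ve r{\tz_i}$, where
\[
r=(r_0,a)=(1-\sqrt{2\lambda}\,w_0,\ -\sigma_1w_1,\dots,-\sigma_dw_d).
\]
For $w=w(\alpha)$ we have $r_0=1-2\bar\alpha$. With
$E=\sum_{j\ge1}r_j^2/\mu_j$, substitution gives
\begin{equation}\label{eq:gaps}
\tfrac14-\bD=\tfrac14(r_0^2+\mu_0E),\qquad
\bP-\tfrac14=\tfrac12\E|\ve r\tz|+\tfrac14(r_0^2+\mu_0E).
\end{equation}
The optimum is $r=0$, where every example lies on the margin. Note that
$|r_0|\le\E|\ve r\tz|\le\|r\|$.

\section{Mini-Batches in Aggressive Dual Coordinate Ascent}\label{sec:agg}

\subsection{The Aggressive Step}

Algorithm~2 of \citet{takac} computes a tentative step
$\tilde\delta=\delta(\beta)$ from a running value $\beta\in[1,\beta_b]$.
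It then sets
\[
\rho=\mathrm{clip}_{[1,\beta_b]}
\frac{\|\sum_{i\in A}\tilde\delta_iy_ix_i\|^2}{\sum_{i\in A}\tilde\delta_i^2},
\]
takes the step $\delta(\rho)$ if this increases $\bD$, and moves $\beta$
towards $\rho$. (If $\tilde\delta=0$, any $\rho\in[1,\beta_b]$ may be
used.) The algorithm allows $\beta_b$ to be computed from a crude bound
on the spectral norm. We use the bound $1$, which needs no knowledge of
the data, so that $\rho$ is clipped to $[1,b]$. The ratio never exceeds
$b$, so only the lower clip can act.

Let $S=\frac1b\sum_{i\in A}\tz_i\tz_i^\top$. If the box is inactive for
both $\tilde\delta$ and $\delta(\rho)$, then $\beta$ cancels, any nonzero
step is accepted, and the next state is
\begin{equation}\label{eq:chain}
r'=r-hMg,\qquad g=Sr,\qquad
h=\frac{b\sigma_1^2}\rho=\min\Big\{\frac{\ve rg}{\ve g{Mg}},\ b\sigma_1^2\Big\}.
\end{equation}
Always $\sigma_1^2\le h\le b$. We call the step \emph{capped} if the
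ratio in \eqref{eq:chain} exceeds $b\sigma_1^2$. The safe method, given
the true spectral norm, has $h\to1$ as $b\to\infty$. So $h$ measures the
gain over the safe step.

The \emph{limit chain} is \eqref{eq:chain} with $\mu_0=0$. It is
homogeneous and leaves $r_0$ fixed, so we normalize $r_0=1$. For an
invariant probability measure $\pi$ of this chain, let
\[
H(\pi)=\E[hg_0].
\]
This is the average rate at which $\log r_0$ falls, in units of $\mu_0$.
Except in Lemma~\ref{lem:transfer}, all lemmas concern the limit chain.
Constants $c,C>0$ and the bounds in $O(\cdot)$ and $o(\cdot)$, as
$b\to\infty$, may depend on the list and the $\sigma_j$, but not on $n$
or $\pi$. A quantity is \emph{negligible} if it is $O(e^{-b^c})$.

Put $\Delta=S-I$ and $\nu=\frac{n-b}{b(n-1)}\asymp1/b$. Then
$\E\Delta=0$, and the covariance of $\Delta$ is $\nu$ times that of
$\tz\tz^\top$. The entries of $\Delta$ are sub-Gaussian with variance
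proxy $C/b$ \citep{hoeffding}. Hence $\E\|\Delta\|^l=O(b^{-l/2})$ for each
$l$, and except with negligible probability the batch is \emph{good},
meaning that $\|\Delta\|\le b^{-0.49}$. The hyperplane assumption and
compactness give
\begin{equation}\label{eq:nondeg}
\E\ve s{\Delta v}^2=\nu\,\E[\ve s\tz^2\ve v\tz^2]\ge c/b
\qquad\text{for orthonormal }s,v.
\end{equation}

Since $h\ve g{Mg}\le\ve rg$, expanding $E$ after one step gives
\begin{equation}\label{eq:energy}
E'\le E+h(2g_0-\ve rg)=E+h\big(1-\ve{(0,a)}{S(0,a)}\big).
\end{equation}
Thus $E'\le E+b$ always, and $E'\le(1-c)E$ if the batch is good and
$\|a\|\ge2$. For large $b$, the quantity $(E-2b)_+$ therefore contracts
on good batches and grows by at most $b$ on the others. Iterating its
expectation shows that, under any $\pi$,
\begin{equation}\label{eq:tail}
\E(E-2b)_+\ \text{is negligible.}
\end{equation}

\subsection{Zigzags}

Let $v=r/\|r\|$. The weights $v_j^2$ define a distribution on the
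eigenvalues $\mu_j$. We use its mean, its variance and its mass off the
two extreme eigenvalues:
\[
m(v)=\ve v{Mv},\qquad V(v)=\|Mv\|^2-m(v)^2,\qquad R(v)=\sum_{j\ge2}v_j^2 .
\]
We omit the argument when it is $v$, and write $\bar m=1-m$ and
$V'=V(v')$. Note that $V\le\min\{m,\frac14\}$. Let $u=Sv/\|Sv\|$ and
$\xi=\ve{\nabla V(v)}{\Delta v}$, where the gradient is taken on the
sphere. Given $v$, the variable $\xi$ has mean zero.

\begin{lemma}\label{lem:var}
Suppose that $\|\Delta\|\le\frac12$ and the step is not capped. Then
$v'\perp u$, and if $\Pi$ is the projection onto $\{u,v'\}^\perp$,
\begin{equation}\label{eq:identity}
V'=V(u)-\|\Pi Mu\|^2+\|\Pi Mv'\|^2,\qquad
\Pi Mu=\frac{m(u)}{\ve vu}\,\Pi(v-u).
\end{equation}
Moreover, for every state and every batch,
\begin{equation}\label{eq:sub}
V'\ge V+\xi-C(\|\Delta\|^2+1/b).
\end{equation}
\end{lemma}

\begin{proof}
Without the cap, $v'$ is a positive multiple of
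$v-\frac{\ve vu}{m(u)}Mu$. This gives $v'\perp u$ and the formula for
$\Pi Mu$. Now subtract $V(u)=\ve{Mu}{v'}^2+\|\Pi Mu\|^2$ from
$V'=\ve{Mv'}u^2+\|\Pi Mv'\|^2$.

We have $\|v-u\|=O(\|\Delta\|)$ and $V(u)=V+\xi+O(\|\Delta\|^2)$, so
\eqref{eq:sub} follows in this case. If the step is capped, then
$V(u)\le m(u)\le C/b$, and it suffices that $V'\ge0$. If
$\|\Delta\|>\frac12$, then \eqref{eq:sub} holds for a large enough $C$.
\end{proof}

Without noise or cap, the direction follows the map
$\Phi(v)=(mI-M)v/\sqrt V$. By \eqref{eq:identity},
$\Gamma(v):=V(\Phi(v))-V(v)\ge0$. Equality holds exactly when the span of
$v$ and $Mv$ is $M$-invariant, that is, when $v$ involves just two
distinct eigenvalues $\mu,\mu'$. Call the set of these \emph{zigzags}
$Z_{\mu,\mu'}$. It is invariant under $\Phi$.

On a zigzag, the trace and determinant of $M$ in the plane give
$m+m(\Phi(v))=\mu+\mu'$ and $m\cdot m(\Phi(v))=\mu\mu'+V$. Near the
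zigzag, two steps of $\Phi$ therefore multiply coordinate $j$ by a factor
close to
\begin{equation}\label{eq:mult}
1+(\mu_j-\mu)(\mu_j-\mu')/V .
\end{equation}
On $Z_{0,1}$ this is $1-\kappa_j/V$. So the zigzags without an expanding
coordinate are those with $R=0$ and $V\ge V_*$. We need an expansion near
them.

\begin{lemma}\label{lem:local}
Fix $\theta>0$. For $V\ge\theta$, large $b$ and a good batch, the step is
not capped and $v'$ is a smooth function of $(v,\Delta)$. Put
$\zeta=\Delta v$ and $\tau=\sqrt R+\|\Delta\|$. Then
\[
V=m\bar m+O(R),\qquad m(v')=\bar m+O(R+\|\Delta\|),\qquad
V'=V+O(R+\|\Delta\|),
\]
and, with $j$ ranging over $2,\dots,d$,
\begin{align}
v_j'&=\big[(m-\mu_j)v_j-\mu_j\zeta_j\big]/\sqrt V+O(\tau^2),\label{eq:vj}\\
\|\Pi Mu\|^2&=m^2\sum_j\zeta_j^2+O(\tau^3),\label{eq:loss}\\
\|\Pi Mv'\|^2&=\frac1V\sum_j
\big[\kappa_jv_j+(V+\mu_j(\bar m-\mu_j))\zeta_j\big]^2+O(\tau^3).\label{eq:gain}
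\end{align}
In particular, $\Gamma\ge cR$ when $R$ is small.
\end{lemma}

\begin{proof}
Since $m\ge\theta$, we have $h=1/m+O(\|\Delta\|)$, which is below the
cap. The vector $v-hMSv$ has norm $\sqrt V/m+O(\|\Delta\|)$. This gives
smoothness and \eqref{eq:vj}. The first three estimates are exact when
$R=0$ and $\Delta=0$. They follow in general because, at $\Delta=0$, the
quantities involved are smooth functions of the weights $v_j^2$.

The projection $\Pi$ is within $O(\tau)$ of the projection onto the
coordinates $j\ge2$, and $u_j=v_j+\zeta_j+O(\tau^2)$. So
\eqref{eq:identity} gives \eqref{eq:loss}. Finally,
$\Pi Mv'=Mv'-m(v')v'-\ve{Mv'}uu$ and $\ve{Mv'}u=-\sqrt V+O(\tau)$. The
$j$th coordinate of this vector is
\[
(\mu_j-\bar m)v_j'+\sqrt V(v_j+\zeta_j)+O(\tau^2).
\]
Insert \eqref{eq:vj} and use
$(m-\mu_j)(\bar m-\mu_j)=m\bar m-\kappa_j$ to get \eqref{eq:gain}. The
last claim is the case $\Delta=0$.
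\end{proof}

\subsection{Saturation}

The noise drives the chain away from all other zigzags, and from the
eigenvectors of $M$, where $\Phi$ is singular. This is the content of the
next lemma, proved in Appendix~\ref{app:loc}.

\begin{lemma}\label{lem:loc}
For every $\eta>0$, the complement of
$U_\eta=\{V\ge V_*-\eta,\ R\le\eta\}$ has negligible probability under
$\pi$.
\end{lemma}

We can now express the average step through $V$.

\begin{lemma}\label{lem:mean}
We have $H(\pi)=\E[1/(2\max\{V,V_*\})]+o(1)$. Moreover, for each example
$i$,
\[
\tfrac nb\,\E\big[\mathbf 1_{i\in A}\,h\ve r{\tz_i}\big]=H(\pi)+o(1).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:tail}, Lemma~\ref{lem:loc} and Cauchy--Schwarz, we may
discard bad batches and states outside $U_\eta$. For small $\eta$, both
$h$ and $\|r\|$ are then bounded, and $g=r+o(1)$. Hence
$H(\pi)=\E h+o(1)$. Two consecutive values of $h$ sum to
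$1/m+1/\bar m=1/V$, up to $O(\eta)+o(1)$. Stationarity and $\eta\to0$
give the first claim.

Copies of a list entry are interchangeable. We may thus replace
$\frac nb\mathbf 1_{i\in A}$ by its average over the copies, which is
bounded and tends to $1$ in probability. For $j\ge1$, stationarity of
$r_j$ gives $\E[hg_j]=0$, and so $\E[hr_j]=o(1)$. The second claim
follows.
\end{proof}

The second claim says that all dual variables rise at nearly the same
speed. They therefore leave the boundary of the box and do not return.
Appendix~\ref{app:box} turns this into the following statement about the
algorithm itself.

\begin{lemma}\label{lem:transfer}
Fix a large enough $b$, and fix $n$ and $\epsilon\in(0,\frac12)$. Suppose
that $0<H_-<H(\pi)<H_+$ for every invariant $\pi$. Then, with probability
tending to one as $\lambda\to0$, aggressive SDCA satisfies
\begin{equation}\label{eq:time}
\frac{\sigma_1^2}{2\lambda H_+}\log\frac1{2\epsilon}\ \le\ T_\epsilon\ \le\
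\frac{\sigma_1^2}{2\lambda H_-}\log\frac2\epsilon .
\end{equation}
The lower bound also holds if any convex combination of the iterates may
be returned.
\end{lemma}

Combining Lemmas~\ref{lem:mean} and~\ref{lem:transfer} with
$V\le\frac14$ proves our first theorem.

\begin{theorem}\label{thm:sat}
For any problem of the form \eqref{eq:data}, let
\[
0<H_-<2\qquad\text{and}\qquad H_+>\frac1{\max_{j\ge2}\mu_j(1-\mu_j)}.
\]
There is a $b_0$ such that for all $b\ge b_0$, all admissible $n$ and all
$\epsilon\in(0,\frac12)$, the bounds \eqref{eq:time} hold with
probability tending to one as $\lambda\to0$.
\end{theorem}

\section{The Exact Speedup for Independent Features}\label{sec:exact}

Assume now that $z_1,\dots,z_d$ are independent. Let $k=\E z_1^4$, which
exceeds $1$ by the hyperplane assumption. Define
\[
\omega(V)=1+(k-5)V,\qquad B(V)=2V(1-4V)\,\omega(V),
\]
and, for $V_*<V<\frac14$,
\begin{equation}\label{eq:density}
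W(V)=\exp\Big(-\sum_{j\ge2}\int_V^{1/4}
\frac{\mu_j^2\,dx}{2x(2x-\kappa_j)\,\omega(x)}\Big),\qquad
p(V)=\frac{W(V)}{\sqrt{B(V)}} .
\end{equation}
Set $W=p=0$ for $V\le V_*$. A dot denotes the derivative in $V$.

\begin{lemma}\label{lem:law}
As $b\to\infty$, the law of $V$ under $\pi$ converges weakly to the law
on $(V_*,\frac14)$ with density proportional to $p$.
\end{lemma}

\begin{proof}
Take a subsequence along which the law of $m$ converges. By
Lemmas~\ref{lem:local} and~\ref{lem:loc}, the limit is symmetric under
$m\leftrightarrow\bar m$, and in the limit $V=m\bar m\in[V_*,\frac14]$.
Let $\pi_\infty$ be the limiting law of $V$. All test functions below are
bounded, so we may discard bad batches and states outside $U_\eta$.

\emph{The size of the errors.} By smoothness,
$\|\Pi Mv'\|=\sqrt\Gamma+O(\|\Delta\|)$. Hence \eqref{eq:identity} gives
$\E[V'-V\mid v]\ge cR-C/b$, and stationarity gives $\E R=O(1/b)$. Since
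$\eta$ is arbitrary in Lemma~\ref{lem:loc}, $\E\tau^3=o(1/b)$. We write
$\simeq$ for equality up to terms whose expected absolute value is
$o(1/b)$.

\emph{The drift of $V$.} By Taylor's formula,
$\E[V(u)-V\mid v]$ is $\nu$ times a fixed continuous function of $v$,
plus $O(b^{-3/2})$. We may therefore compute it at $R=0$. Write
\[
v=e_0\cos\phi+e_1\sin\phi,\qquad s=-e_0\sin\phi+e_1\cos\phi,
\]
so that $m=\sin^2\phi$ and $V=\frac14\sin^22\phi$. In this plane, the
angle from $v$ to $u$ is $\arctan(\ve s{Sv}/\ve v{Sv})$. Up to
$O(b^{-3/2})$, its mean and second moment are
\[
-\nu\,\E[\ve v\tz^3\ve s\tz]=-\nu\big(1+\tfrac{k-5}2m\big)\sin2\phi,
\qquad \nu\,\E[\ve v\tz^2\ve s\tz^2]=\nu\,\omega(V).
\]
Also $dV/d\phi=\sin2\phi\cos2\phi$ and $d^2V/d\phi^2=2(1-8V)$. Each
coordinate $j\ge2$ adds $\zeta_j^2[(\mu_j-m)^2-V]$ to $V(u)$, to second
order, and $\E\zeta_j^2=\nu$ by independence. Together with
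\eqref{eq:identity}, \eqref{eq:loss} and \eqref{eq:gain}, this gives
\begin{equation}\label{eq:drift}
\begin{split}
\E[V'-V\mid v]\simeq{}&\nu\Big[(1-8V)\,\omega-4V(1-2m)\big(1+\tfrac{k-5}2m\big)\Big]\\
&+\sum_{j\ge2}\Big(\frac{\kappa_j^2v_j^2}V+
\nu\Big[2\mu_j(1-2m)-\mu_j^2+\frac{\mu_j^2(\bar m-\mu_j)^2}V\Big]\Big).
\end{split}
\end{equation}
In the same way, $\E[(V'-V)^2\mid v]\simeq\E[\xi^2\mid v]\simeq2\nu B(V)$.

\emph{Eliminating $v_j^2$.} Let $\psi$ be smooth and vanish on a
neighborhood of $[0,V_*]$. With $V$ standing for $m\bar m$, put
\[
\chi(m)=\psi(V)\,\kappa_j\frac{V+(m-\mu_j)^2}{2V-\kappa_j},
\quad\text{so that}\quad
\chi(m)-\chi(\bar m)\frac{(m-\mu_j)^2}V=\psi(V)\frac{\kappa_j^2}V .
\]
Stationarity of $\chi(m)v_j^2$ and \eqref{eq:vj} yield
\begin{equation}\label{eq:corr}
\E[\psi(V)\kappa_j^2v_j^2/V]=\nu\mu_j^2\,\E[\chi(\bar m)/V]+o(1/b).
\end{equation}

\emph{The stationary equation.} Let $\dot f=\psi$. Expand
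$\E[f(V')-f(V)]=0$ to second order, insert \eqref{eq:drift} and
\eqref{eq:corr}, divide by $\nu$ and pass to the limit. By symmetry we
may average over $m\leftrightarrow\bar m$, which makes the replacements
\[
1-2m\mapsto0,\qquad m(1-2m)\mapsto-\tfrac12(1-4V),\qquad
(\bar m-\mu_j)^2\mapsto\tfrac12-V-\kappa_j .
\]
The first bracket in \eqref{eq:drift} becomes $\dot B/2$. The $j$th
summand becomes
\[
\mu_j^2\Big[\frac{\kappa_j(\frac12-\kappa_j)}{V(2V-\kappa_j)}-1+
\frac{\frac12-V-\kappa_j}V\Big]=\frac{\mu_j^2(1-4V)}{2V-\kappa_j},
\]
and these terms sum to $B\dot W/W$. Therefore
\begin{equation}\label{eq:stat}
\int\Big[B\dot\psi+\Big(\frac{\dot B}2+\frac{B\dot W}W\Big)\psi\Big]d\pi_\infty=0 .
\end{equation}
On $(V_*,\frac14)$ the integrand is
$p^{-1}\frac d{dV}(\sqrt B\,W\psi)$. So on this interval $\pi_\infty$ has
a density proportional to $p$.

\emph{The endpoints.} Take $\psi(\frac14)=1$ in \eqref{eq:stat}. The
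density contributes zero, since $B(\frac14)=0$. As
$\dot B(\frac14)\ne0$, there is no atom at $\frac14$. Next take a smooth
convex $f$ with $0\le\dot f\le3\eta$ and $\ddot f(V_*)=1$. Since $f$ is
nondecreasing, \eqref{eq:sub} and stationarity give, in the limit,
$\int B\ddot f\,d\pi_\infty\le C\eta$. As $B(V_*)>0$ and $\eta$ is
arbitrary, there is no atom at $V_*$. Every subsequence thus has the same
limit.
\end{proof}

\begin{theorem}\label{thm:exact}
For independent features, let
\begin{equation}\label{eq:G}
G=\int_{V_*}^{1/4}\frac{p(V)}{2V}\,dV\Big/\int_{V_*}^{1/4}p(V)\,dV .
\end{equation}
Then the conclusion of Theorem~\ref{thm:sat} holds for all
$0<H_-<G<H_+$. Moreover, $\sigma_{\rm eff}^2:=\sigma_1^2/G$ satisfies
\eqref{eq:eff} with constants depending only on $k$. For fixed $k$, we
have $G\to2$ as $\sum_{j\ge2}\mu_j^2\to\infty$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:mean} and~\ref{lem:law} give $H(\pi)\to G$, and
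Lemma~\ref{lem:transfer} gives the first claim. In the rest of the proof
constants depend only on $k$. Put $q=\sum_{j\ge2}\mu_j^2$ and
$s=\mu_2+q$. We must show that $G\asymp1+s^{-1/2}$. By
\eqref{eq:density}, $\dot W/W\ge cq/V^2$ for $V>V_*$, and
$\dot W/W\le Cq/V^2$ for $V\ge\mu_2$.

Suppose that $s\le\frac1{16}$. Then $W\ge c$ on $[s,\frac14]$. Since
$V_*\ge\mu_2/4$, we also have $W\le Ce^{-cs/V}$ everywhere. The
denominator in \eqref{eq:G} is thus of order $1$, and the numerator is of
order $s^{-1/2}$.

Suppose that $s>\frac1{16}$. Then $q\ge2^{-10}$. The function $We^{cq/V}$
is nondecreasing and $1/(2V)$ is decreasing. By Chebyshev's association
inequality, replacing $W$ by $e^{-cq/V}$ on $(0,\frac14)$ can only
increase the mean of $1/(2V)$. The resulting mean is bounded for
$q\ge2^{-10}$ and tends to $2$ as $q\to\infty$. Finally, $G\ge2$ always.
\end{proof}

\textbf{Parallelization speedup.} For the ternary list $k=5$, and the
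integral in \eqref{eq:density} is elementary. Substituting
$V=\frac14\sin^2\vartheta$ shows that $G$ is the mean of
$2/\sin^2\vartheta$ under the density on $(0,\frac\pi2)$ proportional to
\[
\prod_{j\ge2}\Big[1-\frac{2\mu_j(1-\mu_j)}{\sin^2\vartheta}\Big]_+^{\mu_j/(2-2\mu_j)} .
\]

For a lower bound, take $d=2$ and $\mu_2=\frac12$. With $t=\cot\vartheta$,
\[
G=2\int_0^1\sqrt{1-t^2}\,dt\Big/\int_0^1\frac{\sqrt{1-t^2}}{1+t^2}\,dt=1+\sqrt2 .
\]
So for every $\sigma^2\le\frac18$ and every large $b$, and for all small
enough $\lambda$, there is a data set in $\R^3$ with spectral norm
$\sigma^2$ on which aggressive SDCA needs
$\frac{\sigma^2}{5\lambda}\log\frac1{2\epsilon}$ iterations with high
probability. At constant accuracy this matches the guarantee for the
\emph{safe} method up to a constant. With many features at
$\mu_j=\frac12$, the gain over the safe step falls to $2$.

In the other direction, take $d=2$ and let $\sigma_2/\sigma_1\to0$.
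Dominated convergence gives
$G\sim\frac{2\sqrt2}\pi\,\sigma_1/\sigma_2$, which is unbounded.
Removing the top direction would replace $\sigma_1^2$ by $\sigma_2^2$ in
the safe guarantee. The aggressive rule reaches the geometric mean of the
two, without being told either.

\section{Conclusion}

\textbf{Contribution.} On the problems \eqref{eq:data}, the speedup of
aggressive SDCA saturates. For independent features the level is given by
\eqref{eq:G}, and it depends on the second eigenvalue and on the tail of
the spectrum. The spectral norm in the guarantee of \citet{takac}
therefore remains necessary for their adaptive rule in the worst case,
although it is pessimistic when one direction dominates.

\textbf{Generality.} Our results are asymptotic, first in $\lambda$ and
then in $b$, and we give no rate for either limit. They concern problems
with a simple top eigenvalue whose examples all end up on the margin.
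They settle the dependence on the spectrum, not the worst-case dependence
on $\epsilon$. They offer a mechanism for speedups past $b=1/\sigma^2$,
but we have not tested whether it accounts for those seen on benchmark
data.

\appendix

\section{Proof of Lemma~\ref{lem:loc}}\label{app:loc}

Run the stationary limit chain for $b^K$ steps, where $K$ is a large
constant. It suffices to show, for small $\eta$, that the final state lies
in $U_{C\eta}$ except with negligible probability. Write $V_t$ for the
value of $V$ at time $t$, and let $\ell=\lceil b^{0.6}\rceil$. Except
with negligible probability, the following hold throughout the run.
\begin{enumerate}
\item[(A)] All batches are good and $E\le3b$, by \eqref{eq:tail}. Hence,
by \eqref{eq:energy}, any $C\log b$ consecutive states include one with
$\|a\|<2$.
\item[(B)] $V_t\ge V_s-b^{-0.1}$ whenever $s\le t\le s+\ell$. This
follows by summing \eqref{eq:sub}, since the $\xi$ are sub-Gaussian
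martingale differences with variance proxy $C/b$.
\end{enumerate}

\emph{Step 1: $V$ reaches a constant level.} The gradient on the sphere
has coordinates $2v_j[(\mu_j-m)^2-V]$. Hence
\[
\|\nabla V\|^2=4\Big(\sum_jv_j^2(\mu_j-m)^4-V^2\Big)\le4V.
\]
Some eigenvalue lies within $\sqrt V$ of $m$. If $V$ is small, the other
eigenvalues are at distance at least $c$ from $m$, and their total weight
is at least $V$. So $\|\nabla V\|^2\ge cV$ for $V\le\theta$, where
$\theta\le V_*/2$ is a small constant.

For such $V$, write \eqref{eq:sub} as $V'\ge V(1+x)$, and put
$\varsigma=1/(bV)$. For small $\varsigma$, \eqref{eq:nondeg} gives
\[
\E x\ge-C\varsigma,\qquad \E x^2\ge c\varsigma,\qquad
\E|x|^3\le C\varsigma^{3/2}.
\]
For all real $x$ we have $(1+x)_+^N\ge1+Nx+\binom N2x^2-C_N|x|^3$.
Choosing first the integer $N$ and then $L\ge1$ large, we obtain
\[
\E[(V')^N\mid v]\ge(1+\varsigma)V^N\ge V^N+b^{-N}
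\qquad\text{for }L/b\le V<\theta .
\]
Start from $V\ge2L/b$. By optional stopping, the chain leaves this range
in expected time at most $b^N$, and leaves it upwards with probability at
least $b^{-N}$. With probability at least $b^{-N}/2$, it therefore
reaches $V\ge\theta$ within $b^{3N}$ steps.

To reach $2L/b$, wait as in (A) for a state with $\|a\|<2$. There
$V\ge v_0^2m^2\ge m^2/5$. So if $V<\theta$, then $v$ is close to $e_0$,
and on a good batch $m(u)\le\mu_d/2$. This implies
$V(u)\ge\mu_dm(u)/2$. Now $(Sv)_1$ is the mean of a sample, without
replacement, of a bounded variable whose variance is at least $c$. By the
central limit theorem \citep{hajek}, for any fixed $L'$ we have
$m(u)\ge u_1^2\ge L'/b$ with probability bounded below. For large $L'$
the step is then not capped, and \eqref{eq:identity} gives
\[
V'\ge V(u)-Cm(u)^2\|\Delta\|^2\ge2L/b .
\]
An attempt thus takes polynomial time and succeeds with probability at
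least $cb^{-N}$. Among $b^{N+1}$ attempts, one reaches $V\ge\theta$,
except with negligible probability.

\emph{Step 2: unstable zigzags are left quickly.} Let $\eta\le V_*/2$.
Consider the finitely many compact sets
\[
Z_{0,\mu}\cap\{V\ge\theta/2\}\quad(0<\mu<1),\qquad
Z_{0,1}\cap\{\theta/2\le V\le V_*-\eta/4\}.
\]
For the first kind take $j=1$, and for the second take $j$ with
$\kappa_j=2V_*$. On the set, $v_j=0$ and \eqref{eq:mult} has absolute
value greater than $1$. On a small neighborhood, two steps with good
batches $\Delta_1,\Delta_2$ therefore give
\[
v_j''=\Lambda(v)\,v_j+\Xi+O(\|\Delta_1\|^2+\|\Delta_2\|^2),
\qquad 1+c\le|\Lambda(v)|\le C,
\]
where $\Xi$ is linear in $(\Delta_1,\Delta_2)$. Constants in this step
may depend on $\eta$. In a single step, the term of $v_j'$ linear in
$\Delta$ is $-\mu_j(\Delta v)_j/\sqrt V+O(|v_j|\|\Delta\|)$. Apply this to
the second step. By \eqref{eq:nondeg} and independence of the batches,
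$\sqrt b\,\Xi$ has variance at least $c$ if the neighborhood is small
enough. It also has mean zero and a bounded fourth moment.

It follows that $(v_j^2+1/b)^{1/2}$ increases in expectation by at least
$c/\sqrt b$ over the two steps. For $|v_j|\ge b^{-1/2}$ this is Jensen's
inequality with $|\Lambda|\ge1+c$. For smaller $|v_j|$ it follows from
the strict convexity of $\sqrt{x^2+1}$, since $|\sqrt b\,\Xi|\ge c$ with
probability at least $c$. The expected exit time from the neighborhood is
thus $O(\sqrt b)$ from any starting point. By the Markov property, except
with negligible probability:
\begin{enumerate}
\item[(C)] The chain never spends $\ell$ consecutive steps in one of
these neighborhoods.
\end{enumerate}

\emph{Step 3: $V$ rises outside $U_{\eta/2}$.} We claim that, given
(A)--(C), there is a constant $\gamma>0$ such that
\begin{equation}\label{eq:rise}
V_t\ge\theta\ \text{ and the state at time $t$ is outside }U_{\eta/2}
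\quad\Longrightarrow\quad V_{t+\ell}\ge V_t+\gamma .
\end{equation}
Otherwise, by (B), $V$ stays within $\gamma+o(1)$ of $V_t$ during the
window. Then $\Gamma\le\gamma+o(1)$ at each of its steps. By compactness,
a small $\gamma$ forces all these states to be as close as we wish to the
zigzags with $V\ge\theta/2$. These zigzags form disjoint compact
$\Phi$-invariant sets, one for each pair of eigenvalues. So the pair does
not change during the window. By (A) it contains $0$. If it is $\{0,1\}$,
then $R\le\eta/2$, and so $V_t<V_*-\eta/2$. In every case (C) is
violated, which proves \eqref{eq:rise}.

Since $V\le\frac14$, Step 1 and \eqref{eq:rise} show that the chain
enters $U_{\eta/2}$. From then on $V\ge V_*-\eta$. Indeed, let $t$ be the
first time this fails. By (B), time $t-\ell$ comes after the entrance,
and $V_*-\eta\le V_{t-\ell}<V_*-\eta/2$. Then \eqref{eq:rise} gives
$V_t>V_{t-\ell}$, a contradiction.

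\emph{Step 4: $R$ stays small.} Observe the chain at every second step
after the entrance. While $R\le\eta$, the formula for $\Phi$ and
Lemma~\ref{lem:local} give $v_j''=(1-\kappa_j/V+O(R))v_j+o(1)$ for
$j\ge2$. Since $V\ge V_*-\eta$ and $0<\kappa_j\le2V_*$,
\[
R''\le\big(1-c(V-V_*)+C\eta\big)R+o(1),
\]
with $c$ and $C$ independent of $\eta$. If also $R\ge\eta/2$, then
$\Gamma\ge cR$ gives $V''\ge V+c\eta$.

Consider a stretch of observations with $R>\eta/2$. It starts at
$R\le(1+C\eta)\eta/2$, and its $i$th double step multiplies $R$ by at
most $1+C\eta-ci\eta$. Only $O(1)$ of these factors exceed $1$. So for
small $\eta$ we have $R\le(1+O(\eta))\eta/2<\eta$ throughout. At the
steps in between, $R\le C\eta$. The final state therefore lies in
$U_{C\eta}$. \qed

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:box}

Here $b$, $n$ and $\epsilon$ are fixed, constants may depend on them, and
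$\lambda\to0$. We no longer normalize $r_0$. The \emph{free iteration} is
\eqref{eq:chain} with $\mu_0=2\lambda/\sigma_1^2$ and no box, stopped when
$r_0$ leaves $[\epsilon/4,2]$. We show that after a bounded number of
steps the algorithm coincides with it. Fix a failure probability
$\eta>0$.

\emph{Step 1: a drift inequality.} Neither the algorithm nor the free
iteration decreases $\bD$. By \eqref{eq:gaps}, $\|r\|\le C/\sqrt\lambda$.
Every tentative or actual change of an $\alpha_i$ is therefore at most
$C\lambda\|r\|=O(\sqrt\lambda)$. The same bound holds for the change of
$r_0$, so \eqref{eq:gaps} also gives $E'\le E+C\|r\|$.

Call a batch \emph{pure} if it consists of copies of one entry $z$ whose
residual $\ve r\tz$ is positive. Its step is upwards, so the lower bounds
of the box do not affect it. If $z\ne0$ and $b$ is large, then
$\rho=b\|x\|^2$. The step then projects $w$ onto the hyperplane where
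this residual is zero. Some entry has $\ve az\ge c\|a\|$, and a pure
batch for it gives $E'\le(1-c)E+C\|r\|$. Every batch has probability at
least $c$. Therefore
\begin{equation}\label{eq:lyap}
\E[(E')^l\mid\text{past}]\le(1-c)E^l+C,\qquad l=1,2 .
\end{equation}
This holds for the free iteration and, letting $\lambda\to0$, for the
limit chain. It also holds for the first $\lambda^{-1/4}$ iterations of
the algorithm, during which all $\alpha_i=o(1)$.

\emph{Step 2: leaving the boundary.} We claim there is a $K_1$ such that,
for every $K_2$, the time
\[
T_0=\min\{t:\ \|r^{(t)}\|\le K_1\ \text{ and }\ \min_i\alpha_i^{(t)}\ge K_2\lambda\}
\]
is bounded in probability as $\lambda\to0$. By \eqref{eq:lyap}, the
algorithm returns to a fixed bounded set of $r$ at times whose gaps have
bounded expectation. So it suffices to exhibit, from any such state, a
sequence of batches of bounded length that achieves both conditions.

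Take a pair of entries $\pm z\ne0$. Their residuals sum to $2r_0$. Use a
pure batch for the one with the larger residual, and then alternate
between the two. Each step zeroes one residual, makes the other $2r_0$,
and raises the $b$ chosen variables by at least $\lambda r_0$. Cycling
through the copies lifts all of them above $K_2\lambda$. Meanwhile $r$
alternates, up to $o(1)$, between two points that do not depend on $K_2$.
Treat each pair in turn. Pure batches for $z=0$ lift its copies without
changing $a$. This proves the claim.

\emph{Step 3: a law of large numbers.} Let $X_\lambda(r,A)$ be continuous
in $(\lambda,r)$, with $|X_\lambda|\le C(1+\|r\|)$. Suppose that $X_0$
has positive mean under every invariant probability measure of the limit
chain on $\{\epsilon/4\le r_0\le2\}$. We claim there are $c$ and $K$ such
that, for small $\lambda$, the free iteration started at any
$\|r\|\le K_1$ satisfies
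\begin{equation}\label{eq:lln}
\sum_{s<t}X_\lambda(r^{(s)},A_s)\ge ct+c\|r^{(t)}\|^2-K
\quad\text{for all $t$ until it stops,}
\end{equation}
with probability at least $1-\eta$.

The map \eqref{eq:chain} is continuous in $(\lambda,r)$, because $h$ is
bounded and is continuous wherever $g\ne0$. Let $\mathcal P$ be the
transition operator of the limit chain, and put $f=\E_AX_0$. By
\eqref{eq:lyap}, the invariant measures form a compact set with bounded
second moments. So the mean of $f$ under each is at least some
$4\gamma>0$. Put
\[
f_L=\frac1L\sum_{i=0}^{L-1}\mathcal P^if,\qquad
F=\sum_{i=0}^{L-1}\Big(1-\frac{i+1}L\Big)\mathcal P^if-\gamma'E .
\]
Then $f+\mathcal PF-F\ge f_L+\gamma'(cE-C)$, by \eqref{eq:lyap}. Choose
$\gamma'=\gamma/C$. Since $|f_L|\le C(1+\|r\|)$ uniformly in $L$, the
right side is at least $2\gamma$ outside a compact set that does not
depend on $L$. Time-averaged laws started in that set are tight, and
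their limits are invariant. So $f_L\ge3\gamma$ on the set for some large
$L$, which we fix. Hence $f+\mathcal PF-F\ge2\gamma$ everywhere.

For the free iteration with small $\lambda$, the corresponding expression
is at least $\gamma$. On compact sets this follows from continuity. For
large $\|r\|$ it follows from \eqref{eq:lyap}, since all terms other than
$\gamma'E$ grow at most linearly. Thus the sum in \eqref{eq:lln} is at
least $\gamma t+F(r^{(0)})-F(r^{(t)})$ plus a martingale. The increments
of this martingale have bounded second moments, by \eqref{eq:lyap} with
$l=2$. By Kolmogorov's inequality on dyadic blocks, it stays above
$-\gamma t/2-K$ with probability $1-\eta$, for large $K$. Finally,
$-F\ge c\|r\|^2-C$, which proves \eqref{eq:lln}.

\emph{Step 4: the box stays inactive.} In the free iteration, the changes
of $\alpha_i$ and of $\bar\alpha$, multiplied by $\sigma_1^2/\lambda$, are
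\[
X^{(i)}=\tfrac nb\mathbf 1_{i\in A}\,h\ve r{\tz_i}\qquad\text{and}\qquad
\bar X=hg_0 .
\]
Both are continuous, since $g=0$ forces all residuals in the batch to
vanish. Invariant measures are mixtures, over $r_0$, of rescaled measures
$\pi$. So by Lemma~\ref{lem:mean}, Step 3 applies to $X^{(i)}$ and to
$\frac32\bar X-X^{(i)}$ when $b$ is large. Start the free iteration at
time $T_0$. With probability at least $1-2n\eta-o(1)$, until it stops,
\[
\lambda\big(K_2-CK+c\|r\|^2\big)\le\alpha_i\le\tfrac32\bar\alpha+o(1)
\le\tfrac34+o(1)\qquad\text{for all }i .
\]
The constant $K$ does not depend on $K_2$. For large $K_2$, each
$\alpha_i$ is thus further from the boundary than the bound
$C\lambda\|r\|$ on any step. So the algorithm coincides with the free
iteration.

\emph{Step 5: counting iterations.} Let $Y=\mu_0^{-1}\log(r_0/r_0')$,
which equals $(1+O(\sqrt\lambda))\,hg_0/r_0$. Apply Step 3 to $Y-H_-$ and
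to $H_+-Y$. Since $T_0$ is bounded in probability, we get, with
additional failure probability $2\eta+o(1)$,
\[
(H_-+c)\,\mu_0t-o(1)\le\log\big(1/r_0^{(t)}\big)\le(H_+-c)\,\mu_0t+o(1)
\]
until $r_0$ falls below $\epsilon/4$.

By \eqref{eq:gaps}, accuracy $\epsilon$ requires $r_0\le2\epsilon$. This
gives the lower bound in \eqref{eq:time}. It extends to convex
combinations because $r_0$ is affine in $w$.

For the upper bound, wait until $r_0\le\epsilon/2$. By \eqref{eq:lyap},
$r$ returns to a bounded set in expected time $O(\log(1/\lambda))$, and
keeps returning. From that set, by \eqref{eq:energy} and continuity, a
bounded run of good batches reaches a state with $\|r\|\le3r_0$. With
probability tending to one this happens within $\lambda^{-1/4}$ further
iterations, during which $r_0$ changes by $o(1)$. At that state
\eqref{eq:gaps} gives
$\bP-\frac14\le\frac34\epsilon+\frac1{16}\epsilon^2+o(1)<\epsilon$. Since
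$\eta$ was arbitrary, the lemma follows. \qed

\end{document}
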